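\documentclass[aps,pra,onecolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{The}{Theorem}
\newtheorem{Prop}{Proposition}
\newtheorem{Lem}{Lemma}
\newtheorem{Cor}{Corollary}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\ketbra}[1]{|#1\rangle\langle #1|}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\Hil}{\mathcal{H}}
\newcommand{\kB}{k_{\mathrm{B}}}
\newcommand{\Pret}{\overleftarrow{\mathrm{Pr}}}
\newcommand{\Ppre}{\overrightarrow{\mathrm{Pr}}}

\begin{document}

\title{Reversible Local Computation from Least Squares and Schur's Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Loomis and Crutchfield characterized the local quantum operations that
preserve mutual information, and so dissipate nothing on account of their
locality. We give an elementary proof of their theorem. In finite dimensions
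the dissipation is an integral of the penalty for restricting a least-squares
problem to local operators. When the penalty vanishes, each Kraus operator
splits into pieces that intertwine the input and output states, and Schur's
lemma finishes the proof. No recovery theorem, fixed-point theory, or structure
theory of operator algebras is used. A limiting argument covers separable
Hilbert spaces whenever the mutual information is finite. The efficiency
criteria for classical generators, finite-state $q$-machines, and their time
reversals follow as short consequences.
\end{abstract}

\maketitle

\section{Introduction}

Every computer is assembled from parts that each see only a little of its
memory. This has a price. Two perfectly correlated bits hold one bit of
entropy, and a device with access to both can reset either one for free. A
device with access to only one must pay Landauer's full cost of erasure
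\cite{Land61}. Boyd, Mandal, and Crutchfield showed that the surcharge is, in
general, proportional to the mutual information that the local operation
destroys \cite{Boyd18}.

Which local operations escape it? Loomis and Crutchfield answered this for
quantum systems \cite{Loom20}. They cut a bipartite state into indecomposable
\emph{correlation atoms} and showed that a local channel preserves mutual
information exactly when its Kraus operators carry atoms unitarily onto
equivalent atoms. From this they determined when classical and quantum
generators of stochastic processes are thermodynamically efficient.

Their proof follows the established route to such results. Petz's theorem turns
equality of relative entropies into a recovery channel \cite{Petz86,Petz88}.
The original channel followed by the recovery fixes the input, so a structure
theorem for fixed points applies. The resulting decomposition must then be
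transferred back to the original channel. Hayden, Jozsa, Petz, and Winter took
this route to the equality case of strong subadditivity \cite{Hayd04}, using
the Koashi--Imoto theorem \cite{Koas02}. Mosonyi and Petz \cite{Moso04} and, in
infinite dimensions, Jen\v{c}ov\'a and Petz \cite{Jenc06} worked with
sufficient subalgebras and their modular groups. Recent treatments rely on the
same tools \cite{Zhan26,Haya26}.

Here, we show that the theorem needs none of them. We compare the input state
directly with the output state, one Kraus operator at a time. The
finite-dimensional proof consists of completing a square, evaluating one scalar
integral, comparing partial fractions, and applying Schur's lemma. It occupies
the first two sections of the Supplementary Materials (SM) and quotes no
entropy inequality: the data processing inequality that it needs comes out of
the same computation. It also requires no special treatment of singular joint
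states.

The analytic ingredients have a history. Writing a logarithm as an integral of
quadratic minima goes back to Pusz and Woronowicz \cite{Pusz78} and Kosaki
\cite{Kosa86}. The inequality behind our Prop.~\ref{prop:gap} is the
monotonicity of Petz's quasi-entropy \cite{Petz86q}, which contains an
arbitrary operator $K$. The closest earlier work is that of Jen\v{c}ov\'a and
Ruskai \cite{Jenc10}, who proved convexity and monotonicity for such quantities
by an elementary quadratic argument and read off equality conditions from
resolvents; see also Refs.~\cite{Vers18,Hiai23}. To reach a structure theorem,
however, they set $K=I$ and return to sufficient subalgebras. Our contribution
is to take $K$ to be a Kraus operator and the two states to be the channel's
own input and output. The equality condition then becomes an intertwining
relation, which already contains the structure theorem. We are not aware of an
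earlier proof along these lines.

We prove the theorem on separable Hilbert spaces, for states of finite mutual
information. Only the passage to infinite dimensions quotes standard facts,
namely monotonicity and lower semicontinuity of relative entropy. We then
recover the three generator theorems of Ref.~\cite{Loom20}. The two quantum
ones concern finite-state machines and use, as they do there, the
synchronization theorem of Travers and Crutchfield \cite{Trav11a,Trav11b}.

\section{Thermodynamics of Local Operations}

Let $\rho_{AB}$ be a bipartite state. Let $\mathcal{E}$ be a channel from $A$
to $C$ with countably many Kraus operators $K^{(\alpha)}$, and put
$\rho_{CB}=(\mathcal{E}\otimes\mathrm{id}_B)(\rho_{AB})$. We call an operator
from $\Hil_A$ to $\Hil_C$ \emph{local} and identify it with its tensor product
with $I_B$. Entropies are in nats. The mutual information $I(A:B)$ is the
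relative entropy of $\rho_{AB}$ with respect to $\rho_A\otimes\rho_B$, which
equals $H(\rho_A)+H(\rho_B)-H(\rho_{AB})$ when these terms are finite. The
\emph{locality dissipation} is \cite{Boyd18,Loom20}:
\begin{align*}
\Delta S_{\mathrm{loc}} = \kB T\,\big(I(A:B)-I(C:B)\big)~.
\end{align*}

Our tool is a least-squares problem. Given states $\rho$ and $\sigma$, a
bounded operator $K$ from the space of $\rho$ to that of $\sigma$, and $t>0$,
define:
\begin{align}
F_t(Z) := \|\sigma^{1/2}Z\|^2 + t^{-1}\|(K-Z)\rho^{1/2}\|^2
\quad\text{and}\quad
m_t(K;\rho,\sigma) := \inf_Z F_t(Z)~,
\label{eq:F}
\end{align}
where $\|\cdot\|$ is the Hilbert--Schmidt norm. If $K$ and $Z$ are both local,
then $F_t(Z)$ has the same value for the pair $(\rho_{AB},\rho_{CB})$ as for
the pair $(\rho_A,\rho_C)$, by the definition of the partial trace. So the
marginal problem is the joint problem with $Z$ restricted to be local. The
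penalty for this restriction is:
\begin{align}
g_t(K) := m_t(K;\rho_A,\rho_C)-m_t(K;\rho_{AB},\rho_{CB}) \;\geq\; 0~.
\label{eq:gap}
\end{align}

\begin{Prop}[Dissipation as a least-squares penalty]
\label{prop:gap}
If $A$, $B$, and $C$ are finite-dimensional, then:
\begin{align*}
I(A:B)-I(C:B) = \sum_\alpha\int_0^\infty g_t\big(K^{(\alpha)}\big)\,dt~.
\end{align*}
In particular, $I(C:B)\leq I(A:B)$.
\end{Prop}

Proofs of this and all later statements are in the SM.

\section{Reversible Local Computation}

The action of $\mathcal{E}$ outside the support of $\rho_A$ has no effect on
$\rho_{CB}$, so no entropic condition can constrain it. We therefore take
$\Hil_A$ and $\Hil_C$ to be the supports of $\rho_A$ and $\rho_C$. Each Kraus
operator $K$ maps the first into the second, since
$K\rho_AK^\dagger\leq\rho_C$.

Write $K$ as a matrix in eigenbases of $\rho_A$ and $\rho_C$, with eigenvalues
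$a_j>0$ and $c_i>0$. For $\lambda>0$, let $K_\lambda$ be the local operator
that keeps the entries $K_{ij}$ with $c_i=\lambda a_j$ and sets the others to
zero. This is the familiar splitting of an operator by Bohr frequency, with
$-\ln\rho_A$ and $-\ln\rho_C$ as the Hamiltonians. By construction,
$\rho_CK_\lambda=\lambda K_\lambda\rho_A$. Zero dissipation forces the same
relation on the joint states.

\begin{Prop}[Intertwining]
\label{prop:inter}
If $I(A:B)=I(C:B)<\infty$, then for every Kraus operator $K$ of $\mathcal{E}$
and every $\lambda>0$:
\begin{align}
\rho_{CB}K_\lambda = \lambda K_\lambda\rho_{AB}~.
\label{eq:inter}
\end{align}
\end{Prop}

We now recall the language of Ref.~\cite{Loom20}. A \emph{maximal local
commuting measurement} (MLCM) of $A$ for $B$ is a projective measurement
$\{\Pi_x\}$ on $A$ that leaves $\rho_{AB}$ undisturbed and has no proper
refinement that does so. Write $\Hil_A^{(x)}$ for the range of $\Pi_x$. Then
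$\rho_{AB}=\bigoplus_x p_x\rho^{(x)}_{AB}$ with $p_x>0$, and the normalized
states $\rho^{(x)}_{AB}$ are the \emph{correlation atoms}. Maximality says that
the only projectors on $\Hil_A^{(x)}$ that commute with $\rho^{(x)}_{AB}$ are
zero and the identity. Two atoms are \emph{equivalent} if a local unitary
carries one to the other.

\begin{The}[Reversible local operations \cite{Loom20}]
\label{the:main}
Let $A$, $B$, and $C$ have separable Hilbert spaces, with $\Hil_A$ and $\Hil_C$
the supports of $\rho_A$ and $\rho_C$, and suppose $I(A:B)<\infty$. Let
\begin{align*}
\rho_{AB}=\bigoplus_x p_x\,\rho^{(x)}_{AB}
\quad\text{and}\quad
\rho_{CB}=\bigoplus_y q_y\,\rho^{(y)}_{CB}
\end{align*}
be the decompositions given by any MLCMs of $A$ and of $C$ for $B$. Then
$I(A:B)=I(C:B)$ if and only if $\mathcal{E}$ has Kraus operators of the form:
\begin{align}
K^{(\alpha)}
= \bigoplus_{x,y} e^{i\phi_{xy\alpha}}\sqrt{\Pr(y,\alpha|x)}\;U^{(y|x)}~.
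\label{eq:kraus}
\end{align}
Here the $\phi_{xy\alpha}$ are phases, and $\Pr(y,\alpha|x)$ is a stochastic
channel that is nonzero only when $U^{(y|x)}:\Hil_A^{(x)}\to\Hil_C^{(y)}$ is a
unitary with $U^{(y|x)}\rho^{(x)}_{AB}U^{(y|x)\dagger}=\rho^{(y)}_{CB}$. In
that case every Kraus representation of $\mathcal{E}$ has this form.
\end{The}

The conditions on supports and finiteness are implicit in Ref.~\cite{Loom20}.
That reference also asserts that the MLCM is unique, which fails for
$\rho_{AB}=\frac12 I_A\otimes\rho_B$: every basis of the qubit $A$ gives one.
We do not use uniqueness, and the theorem holds for every choice.

\begin{Cor}[Classical local operations \cite{Loom20}]
\label{cor:class}
Let $X$ and $Y$ be discrete random variables with $I(X:Y)<\infty$, and let $Z$
be obtained from $X$ through a channel. Then $I(X:Y)=I(Z:Y)$ if and only if
$\Pr(Y=\cdot\,|x)=\Pr(Y=\cdot\,|z)$ whenever $\Pr(x,z)>0$.
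\end{Cor}

\section{Thermodynamics of Classical Generators}

A classical generator $\mathfrak{G}$ has countably many states $s$, a finite
alphabet, and probabilities $T^{(x)}_{s's}$ of moving from $s$ to $s'$ while
writing $x$. Its state chain is irreducible and is started in its stationary
distribution $\pi$. Each step acts on the memory but not on the symbols already
written, so it is a local operation. We call a generator \emph{efficient} if
$\Delta S_{\mathrm{loc}}=0$ at every step; that is, if for all $n$:
\begin{align*}
I(S_n:X_1\dots X_n)=I(S_{n+1}X_{n+1}:X_1\dots X_n)~.
\end{align*}

Given that the current state is $s$, let $\Pret(w|s)$ be the probability that
the word $w$ has just been written, and let $\Ppre(v|s)$ be the probability
that the word $v$ is written next. We call these the state's
\emph{retrodiction} and \emph{prediction}. A generator is \emph{unifilar} if
the origin and symbol of a possible transition determine its destination. It is
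\emph{co-unifilar} if the destination and symbol determine the origin. The
\emph{retrodictively merged} generator identifies states that have the same
retrodiction.

\begin{The}[Efficient classical generators \cite{Loom20}]
\label{the:class}
A classical generator is efficient if and only if its retrodictively merged
generator is co-unifilar.
\end{The}

\section{Thermodynamics of Quantum Generators}

In this section all generators have finitely many states. A \emph{forward
$\epsilon$-machine} is a unifilar generator whose states have distinct
predictions. A \emph{reverse $\epsilon$-machine} is a co-unifilar generator
whose states have distinct retrodictions.

A quantum generator has a finite-dimensional memory, one Kraus operator
$K^{(x)}$ for each symbol, and a stationary state $\rho_\pi$. For a word
$w=x_1\dots x_n$ put:
\begin{align*}
K^{(w)}:=K^{(x_n)}\cdots K^{(x_1)}~,\qquad
\rho_w:=K^{(w)}\rho_\pi K^{(w)\dagger}~,\qquad
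E_w:=K^{(w)\dagger}K^{(w)}~.
\end{align*}
After $n$ steps the memory and tape are in the state
$\sum_{|w|=n}\rho_w\otimes\ketbra{w}$. Efficiency is defined as before, now
with the quantum mutual information.

A \emph{$q$-machine} \cite{Gu12,Liu19} encodes the states of a forward
$\epsilon$-machine in unit vectors $\ket{\psi_s}$ such that
$K^{(x)}\ket{\psi_s}=e^{i\phi_{xs}}\sqrt{T^{(x)}_{s's}}\,\ket{\psi_{s'}}$,
where $s'$ is the successor of $s$ on $x$. Its stationary state is
$\rho_\pi=\sum_s\pi_s\ketbra{\psi_s}$. It saves memory only to the extent that
the $\ket{\psi_s}$ overlap.

\begin{The}[Efficient $q$-machines \cite{Loom20}]
\label{the:forward}
A $q$-machine built from a finite-state forward $\epsilon$-machine
$\mathfrak{G}$ is efficient if and only if the $\ket{\psi_s}$ are pairwise
orthogonal and the retrodictively merged generator of $\mathfrak{G}$ is
co-unifilar.
\end{The}

A \emph{reverse $q$-machine} \cite{Loom20} encodes the states of a reverse
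$\epsilon$-machine in an orthonormal basis $\{\ket{s}\}$ and uses
$K^{(x)}=\sum_{s,s'}e^{i\phi_{xs'}}\sqrt{T^{(x)}_{s's}}\,\ket{s'}\bra{s}$. It
saves memory only to the extent that $\rho_\pi$ fails to be diagonal.

\begin{The}[Efficient reverse $q$-machines \cite{Loom20}]
\label{the:reverse}
A reverse $q$-machine built from a finite-state reverse $\epsilon$-machine
$\mathfrak{G}$ is efficient if and only if $\mathfrak{G}$ is also a forward
$\epsilon$-machine. In that case $\rho_\pi=\sum_s\pi_s\ketbra{s}$.
\end{The}

Reference~\cite{Loom20} phrases this condition through a partition whose
triviality makes the reverse state a function of the forward state. Such a
function is a bijection, since forward states have distinct predictions. For
both families, then, an efficient machine achieves no memory compression.

\section{Concluding Remarks}

In finite dimensions, the thermodynamic price of acting locally is exactly the
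integrated price of solving a least-squares problem locally. The local solution
is explicit, so asking that it also solve the joint problem gives a linear
equation for the Kraus operators. Correlation atoms are defined by the very
property that Schur's lemma requires. This is why no algebra has to be
constructed or classified along the way.

Our results concern exactly vanishing dissipation. Equation~(\ref{eq:square})
below expresses the penalty as a sum of squared residuals, and so may be a
useful starting point for nearly efficient operations. We leave that question
open.

\appendix
\bigskip
\begin{center}
{\large Supplementary Materials}
\end{center}

Sections~\ref{sm:ls} and \ref{sm:atoms} are the complete proof of
Thm.~\ref{the:main} in finite dimensions. Section~\ref{sm:sep} extends it to
separable spaces. The last two sections treat generators.

\section{Least Squares and Reversible Computation}
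\label{sm:ls}

All spaces in this section are finite-dimensional.

\subsection{Completing the Square}

Write the operators of Eq.~(\ref{eq:F}) in eigenbases of $\rho$ and $\sigma$,
with eigenvalues $r_j\geq0$ and $s_i\geq0$. The problem separates into one
scalar problem for each entry:
\begin{align}
F_t(Z)
&= \sum_{i,j}\Big(s_i|Z_{ij}|^2+t^{-1}r_j|K_{ij}-Z_{ij}|^2\Big) \nonumber\\
&= \sum_{i,j}\frac{r_js_i}{r_j+ts_i}\,|K_{ij}|^2
 + \sum_{i,j}\frac{\big|\big(t\sigma Z-(K-Z)\rho\big)_{ij}\big|^2}{t(r_j+ts_i)}~.
\label{eq:square}
\end{align}
Entries with $r_j=s_i=0$ contribute nothing and are omitted. Hence
$m_t(K;\rho,\sigma)$ is the first sum in the last line, and $Z$ is a minimizer
if and only if:
\begin{align}
t\sigma Z=(K-Z)\rho~.
\label{eq:normal}
\end{align}

\subsection{Proof of Proposition \ref{prop:gap}}

Suppose a channel with Kraus operators $K^{(\alpha)}$ takes $\rho$ to $\sigma$.
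The weights $w_{ij}:=r_j\sum_\alpha|K^{(\alpha)}_{ij}|^2$ form a probability
distribution with marginals $r_j$ and $s_i$. For $r,s>0$ we have
$\ln(s/r)=\int_0^\infty\big(\frac{s}{r+ts}-\frac{1}{1+t}\big)dt$. Therefore:
\begin{align*}
H(\rho)-H(\sigma)
= \sum_{w_{ij}>0}w_{ij}\ln\frac{s_i}{r_j}
= \int_0^\infty\Big(\sum_\alpha m_t\big(K^{(\alpha)};\rho,\sigma\big)
  -\frac{1}{1+t}\Big)dt~.
\end{align*}
Apply this to $(\rho_A,\rho_C)$ and to $(\rho_{AB},\rho_{CB})$, and subtract.
The left side becomes $I(A:B)-I(C:B)$. The integrand becomes
$\sum_\alpha g_t(K^{(\alpha)})$, whose terms are nonnegative by
Eq.~(\ref{eq:gap}). $\square$

\subsection{Proof of Proposition \ref{prop:inter}}

The penalty $g_t(K)$ is nonnegative and continuous in $t$, so by
Prop.~\ref{prop:gap} it vanishes for all $t>0$. The best local $Z$ is thus a
minimizer of the joint problem. Solving Eq.~(\ref{eq:normal}) for the pair
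$(\rho_A,\rho_C)$ shows that this $Z$ has entries $a_jK_{ij}/(a_j+tc_i)$. That
is:
\begin{align*}
Z=\sum_\lambda\frac{1}{1+t\lambda}\,K_\lambda
\quad\text{and}\quad
K-Z=\sum_\lambda\frac{t\lambda}{1+t\lambda}\,K_\lambda~.
\end{align*}
Substituting into Eq.~(\ref{eq:normal}) for the pair $(\rho_{AB},\rho_{CB})$
and dividing by $t$ gives:
\begin{align}
\sum_\lambda\frac{\rho_{CB}K_\lambda-\lambda K_\lambda\rho_{AB}}{1+t\lambda}=0
\qquad\text{for all } t>0~.
\label{eq:poles}
\end{align}
The finitely many functions $1/(1+t\lambda)$ have distinct poles and so are
linearly independent. Every numerator vanishes. $\square$

\section{Correlation Atoms and Reversible Local Operations}
\label{sm:atoms}

\subsection{Proof of Theorem \ref{the:main}}

A bounded local operator that commutes with an atom is a scalar. Indeed, its
Hermitian and anti-Hermitian parts commute with the atom, hence so do their
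spectral projectors, and these are trivial by maximality. This is Schur's
lemma. In particular, the unitary between two equivalent atoms is unique up to
a phase, because $V^\dagger U$ commutes with the first atom for any two such
unitaries $U$ and $V$. Fix one, $U^{(y|x)}$, for each equivalent pair.

Suppose $I(A:B)=I(C:B)$. Let $K=K^{(\alpha)}$ belong to any Kraus
representation, and consider the block
$M:=\Pi_yK_\lambda\Pi_x:\Hil_A^{(x)}\to\Hil_C^{(y)}$. The projectors commute
with the joint states, so Eq.~(\ref{eq:inter}) and its adjoint give:
\begin{align*}
\rho^{(y)}_{CB}M=\mu M\rho^{(x)}_{AB}
\quad\text{and}\quad
M^\dagger\rho^{(y)}_{CB}=\mu\rho^{(x)}_{AB}M^\dagger~,
\qquad\text{where } \mu:=\lambda p_x/q_y>0~.
\end{align*}
Thus $M^\dagger M$ commutes with $\rho^{(x)}_{AB}$ and $MM^\dagger$ commutes
with $\rho^{(y)}_{CB}$. Both are scalars, so a nonzero $M$ is a multiple of a
unitary $U$. Then $\rho^{(y)}_{CB}=\mu U\rho^{(x)}_{AB}U^\dagger$, and taking
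traces gives $\mu=1$.

So only $\lambda=q_y/p_x$ contributes to the block $\Pi_yK^{(\alpha)}\Pi_x$.
That block equals $c_{xy\alpha}U^{(y|x)}$ for some scalar $c_{xy\alpha}$, and
it is zero unless the atoms are equivalent. Compressing
$\sum_\alpha K^{(\alpha)\dagger}K^{(\alpha)}=I_A$ to $\Hil_A^{(x)}$ gives
$\sum_{y,\alpha}|c_{xy\alpha}|^2=1$. This is Eq.~(\ref{eq:kraus}), with
$\Pr(y,\alpha|x)=|c_{xy\alpha}|^2$.

Conversely, assume Eq.~(\ref{eq:kraus}) and put
$\Pr(y|x):=\sum_\alpha\Pr(y,\alpha|x)$. Then
$q_y=\Tr[\Pi_y\rho_{CB}]=\sum_xp_x\Pr(y|x)$, so
$\Pr(x|y):=p_x\Pr(y|x)/q_y$ is a stochastic channel. The local channel with
Kraus operators $\sqrt{\Pr(x|y)}\,U^{(y|x)\dagger}\Pi_y$ takes $\rho_{CB}$ to
$\sum_{x,y}q_y\Pr(x|y)\rho^{(x)}_{AB}=\rho_{AB}$. By Prop.~\ref{prop:gap},
neither this channel nor $\mathcal{E}$ increases mutual information. Hence
$I(A:B)=I(C:B)$. $\square$

\subsection{Proof of Corollary \ref{cor:class}}

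Represent the distributions by diagonal states and the channel by the Kraus
operators $\sqrt{\Pr(z|x)}\,\ket{z}\bra{x}$. The values of $X$ and of $Z$
define MLCMs. Two atoms are equivalent exactly when they carry the same
conditional distribution of $Y$. Theorem~\ref{the:main} applies. $\square$

\section{Separable Hilbert Spaces}
\label{sm:sep}

We use two standard properties of relative entropy on separable spaces. It does
not increase under channels \cite{Lind75}, and it is jointly lower
semicontinuous in trace norm \cite{Ohya93}. Mutual information therefore does
not increase under local channels and is lower semicontinuous.

States still have eigenbases, and Eq.~(\ref{eq:square}) holds for bounded $Z$.
The first sum there is still $m_t$, since $F_t$ approaches it along the finite
corners of the entrywise minimizer. Each $K_\lambda$ is bounded, being a direct
sum of blocks of $K$ between eigenspaces.

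Also, $K\ket{\phi}=\sum_\lambda K_\lambda\ket{\phi}$ for every eigenvector
$\ket{\phi}$ of $\rho_A$. These vectors span each $\Hil_A^{(x)}$, because
$\Pi_x$ commutes with $\rho_A$. Section~\ref{sm:atoms} thus applies unchanged,
with monotonicity taking the place of Prop.~\ref{prop:gap} in the converse. It
remains to prove Prop.~\ref{prop:inter}. So assume $I(A:B)=I(C:B)<\infty$ and
fix a Kraus operator $K$.

\subsection{The Penalty Vanishes}

On each of the three spaces choose finite-rank projectors $P_N\uparrow I$ and a
unit vector $\ket{e}$ in the range of $P_1$. Define the channels
$\mathcal{T}_N(\omega):=P_N\omega P_N+\Tr[(I-P_N)\omega]\ketbra{e}$. Consider
the finite-dimensional problem with input
$\rho^N_{AB}:=(\mathcal{T}_N\otimes\mathcal{T}_N)(\rho_{AB})$ and local channel
$\mathcal{T}_N\circ\mathcal{E}$. One of its Kraus operators is $K_N:=P_NKP_N$.

The inputs and outputs converge in trace norm to $\rho_{AB}$ and $\rho_{CB}$.
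Monotonicity gives $I_N(A:B)\leq I(A:B)$, and semicontinuity gives
$\liminf I_N(C:B)\geq I(C:B)$. Proposition~\ref{prop:gap}, whose proof did not
require invertible marginals, now shows that the truncated penalties satisfy:
\begin{align}
0\leq\int_0^\infty g^N_t(K_N)\,dt\leq I_N(A:B)-I_N(C:B)\longrightarrow0~.
\label{eq:trunc}
\end{align}

Next, $g^N_t(K_N)\to g_t(K)$ for each $t$. To see this, write
$m_t(K;\rho,\sigma)=\int\frac{s}{r+ts}\,d\nu(r,s)$, where $\nu$ is the finite
measure on $[0,1]^2$ that puts mass $r_j|K_{ij}|^2$ at $(r_j,s_i)$. Its moments
are:
\begin{align*}
\int r^ks^l\,d\nu=\Tr\big[\sigma^lK\rho^{k+1}K^\dagger\big]~,\qquad k,l\geq0~.
\end{align*}
For both the marginal and the joint pair these moments converge, since the
states converge in trace norm and the contractions $K_N$ converge strongly. So
the measures converge weakly. The integrand is bounded by $1/t$ and is
continuous except at the origin, where $\nu$ has no mass. Hence the integrals
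converge.

Fatou's lemma and Eq.~(\ref{eq:trunc}) give $\int_0^\infty g_t(K)\,dt=0$. Since
$g_t(K)$ is nonnegative and continuous in $t$, it vanishes for all $t>0$.

\subsection{Separating the Poles}

Let $Z_N$ be the $N\times N$ corner of the matrix $a_jK_{ij}/(a_j+tc_i)$. Then
$F_t(Z_N)$ tends to $m_t(K;\rho_A,\rho_C)$, which equals
$m_t(K;\rho_{AB},\rho_{CB})$. The denominators in the last sum of
Eq.~(\ref{eq:square}) are at most $t(1+t)$, so:
\begin{align}
\big\|t\rho_{CB}Z_N-(K-Z_N)\rho_{AB}\big\|\longrightarrow0~.
\label{eq:resid}
\end{align}

Fix eigenvectors $\ket{i}$ of $\rho_C$ and $\ket{j}$ of $\rho_A$, and basis
vectors $\ket{b}$ and $\ket{b'}$ of $\Hil_B$. Put
$u_\lambda:=\bra{i,b}\rho_{CB}K_\lambda\ket{j,b'}$ and
$v_\lambda:=\bra{i,b}K_\lambda\rho_{AB}\ket{j,b'}$. By Cauchy--Schwarz, the
series
\begin{align*}
\sum_k\bra{i,b}\rho_{CB}\ket{k,b'}K_{kj}
\quad\text{and}\quad
\sum_lK_{il}\bra{l,b}\rho_{AB}\ket{j,b'}
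\end{align*}
converge absolutely. Grouping their terms by eigenvalue ratio gives the
$u_\lambda$ and the $v_\lambda$, so both families are absolutely summable. The
entries of $Z_N$ and $K-Z_N$ are bounded in modulus by those of $K$. Dominated
convergence in this matrix element of Eq.~(\ref{eq:resid}) therefore gives
Eq.~(\ref{eq:poles}) entrywise. With $z=1/t$:
\begin{align*}
\sum_\lambda\frac{u_\lambda-\lambda v_\lambda}{z+\lambda}=0
\qquad\text{for all } z>0~.
\end{align*}
The series is analytic on $\mathbb{C}\setminus(-\infty,0]$, so it vanishes
there. Set $z=-\lambda_0+\mathrm{i}\varepsilon$, multiply by
$\mathrm{i}\varepsilon$, and let $\varepsilon\downarrow0$. We have
$\varepsilon/|z+\lambda|\leq1$ and
$\varepsilon\lambda/|z+\lambda|\leq\varepsilon+|z|$, so dominated convergence
leaves only $u_{\lambda_0}-\lambda_0v_{\lambda_0}=0$. This is
Eq.~(\ref{eq:inter}). $\square$

\section{Classical Generators}

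We prove Thm.~\ref{the:class}. The alphabet is finite, so all the mutual
informations are finite. By Cor.~\ref{cor:class}, efficiency means that
whenever $T^{(x)}_{s's}>0$:
\begin{align}
\Pret(w|s)=\frac{\Pret(wx|s')}{\Pret(x|s')}\qquad\text{for all words } w~.
\label{eq:retro}
\end{align}
If this holds, then $x$ and the retrodiction of $s'$ determine the retrodiction
of $s$. That is co-unifilarity of the merged generator.

Conversely, the right side of Eq.~(\ref{eq:retro}) is always an average of the
retrodictions of the states $r$ with $T^{(x)}_{s'r}>0$. If the merged generator
is co-unifilar, these all coincide, and Eq.~(\ref{eq:retro}) follows.
$\square$

\section{Forward and Reverse $q$-Machines}

\subsection{Two Preliminaries}

Let $\Pr(w,s)$ be the probability of writing $w$ and ending in $s$. The
synchronization theorem \cite{Trav11a,Trav11b} states that, for a finite-state
forward $\epsilon$-machine, $\max_s\Pr(S_n=s|X_1\dots X_n)\to1$ almost surely.
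Since every $\pi_s$ is positive, every point mass is then a limit of
conditional state distributions. Finite-dimensional subspaces are closed, so:
\begin{align}
\text{the vectors }\big(\Pr(w,s)\big)_s\text{, over all words }w\text{, span }
\mathbb{R}^{\mathcal{S}}~,
\label{eq:span}
\end{align}
where $\mathcal{S}$ is the set of states.

\begin{Lem}[Atoms of an efficient generator]
\label{lem:gen}
An efficient quantum generator has orthogonal projectors $\Pi_\theta$ that sum
to the support projector of $\rho_\pi$, commute with every $\rho_w$, and
satisfy the following for every word $v$:
\begin{enumerate}
\item[(i)] $\Pi_\theta E_v\Pi_\theta$ is a multiple of $\Pi_\theta$;
\item[(ii)] $\Pi_\theta E_v\Pi_{\theta'}=0$ unless $\theta$ and $\theta'$ have
the same retrodiction
$\Pret(w|\theta):=\Tr[\Pi_\theta\rho_w]/\Tr[\Pi_\theta\rho_\pi]$.
\end{enumerate}
\end{Lem}

Let $h_n$ be the joint entropy of the memory and tape after $n$ steps. Running
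$k$ further steps is a local channel with Kraus operators
$K^{(v)}\otimes\ket{v}$, where $|v|=k$. It lowers the mutual information with
the first $n$ symbols by $(h_0-h_k)-(h_n-h_{n+k})$. Efficiency says that this
vanishes for $k=1$. Then $h_n$ is affine in $n$, and the loss vanishes for
every $k$.

Stationarity gives $\rho_w=\sum_x\rho_{xw}$, so the span of
$\{\rho_w:|w|=n\}$ grows with $n$. Fix $n$ so large that this span contains
every $\rho_w$. Let $\{\Pi_\theta\}$ be an MLCM of the memory for the tape at
time $n$. Its projectors commute with the span, and so with every $\rho_w$.
Theorem~\ref{the:main}, applied to the $|v|$-step channel, gives:
\begin{align*}
\Pi_\theta E_v\Pi_{\theta'}
=\sum_y\overline{c_{\theta yv}}\,c_{\theta'yv}\,
U^{(y|\theta)\dagger}U^{(y|\theta')}~.
\end{align*}
Taking $\theta=\theta'$ proves (i). A nonzero term makes the atoms $\theta$ and
$\theta'$ equivalent, so they have the same tape marginal. Thus
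$\Pret(w|\theta)=\Pret(w|\theta')$ for $|w|=n$, and by linearity for all $w$.
This proves (ii). $\square$

\subsection{Efficiency of $q$-Machines}

We prove Thm.~\ref{the:forward}. Suppose the machine is efficient. Since
$\rho_w=\sum_s\Pr(w,s)\ketbra{\psi_s}$, Eq.~(\ref{eq:span}) shows that the
$\Pi_\theta$ commute with each $\ketbra{\psi_s}$. So each $\ket{\psi_s}$ lies
in the range of a single $\Pi_\theta$.

If $\langle\psi_r|\psi_s\rangle\neq0$, the two vectors lie in the same range.
By (i), the predictions $\Ppre(v|r)=\bra{\psi_r}E_v\ket{\psi_r}$ and
$\Ppre(v|s)=\bra{\psi_s}E_v\ket{\psi_s}$ then agree for every $v$, so $r=s$.
Efficiency therefore forces an orthogonal encoding.

For an orthogonal encoding, the joint states of memory and tape are those of
the classical generator $\mathfrak{G}$. Theorem~\ref{the:class} then gives both
directions. $\square$

\subsection{Efficiency of Reverse $q$-Machines}

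We prove Thm.~\ref{the:reverse}. By co-unifilarity, each row of $K^{(x)}$ has
at most one nonzero entry. So for any operator $\omega$, the diagonal of
$K^{(x)}\omega K^{(x)\dagger}$ is $T^{(x)}$ applied to the diagonal of
$\omega$. Consequently, $\rho_\pi$ has diagonal $\pi$, and:
\begin{align*}
\bra{s}\rho_w\ket{s}=\Pr(w,s)
\quad\text{and}\quad
E_v=\sum_s\Ppre(v|s)\ketbra{s}~.
\end{align*}
The time reversal of $\mathfrak{G}$ is a forward $\epsilon$-machine. Applying
Eq.~(\ref{eq:span}) to it shows that the $E_v$ span all diagonal matrices. In
particular, the states of $\mathfrak{G}$ have distinct predictions.

Suppose the machine is efficient. By linearity, (i) and (ii) hold with
$\ketbra{s}$ in place of $E_v$. Say that $\theta$ \emph{meets} $s$ if
$\Pi_\theta\ket{s}\neq0$. By (ii), all $\theta$ that meet $s$ share one
retrodiction. By (i),
$\Pi_\theta\ketbra{s}\Pi_\theta=\gamma_{\theta s}\Pi_\theta$ with
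$\gamma_{\theta s}\geq0$. Since
$\rho_w=\sum_\theta\Pi_\theta\rho_w\Pi_\theta$:
\begin{align*}
\pi_s\Pret(w|s)=\bra{s}\rho_w\ket{s}
=\sum_{\theta\text{ meets }s}\gamma_{\theta s}\,
\Tr[\Pi_\theta\rho_\pi]\,\Pret(w|\theta)~.
\end{align*}
The empty word shows that the coefficients sum to $\pi_s$, so the shared
retrodiction is that of $s$ itself. Distinct states have distinct
retrodictions, so no $\theta$ meets two states. Every $\rho_w$ is therefore
diagonal, including $\rho_\pi$.

Now $\rho_x=\sum_s\pi_sK^{(x)}\ketbra{s}K^{(x)\dagger}$ is diagonal, and the
columns $K^{(x)}\ket{s}$ have disjoint supports. So each column has at most one
nonzero entry. Thus $\mathfrak{G}$ is unifilar, and hence a forward
$\epsilon$-machine.

Conversely, let $\mathfrak{G}$ be a forward $\epsilon$-machine. For $r\neq s$,
positivity of the $\rho_w$ and the synchronization theorem give:
\begin{align*}
|\bra{r}\rho_\pi\ket{s}|
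\leq\sum_{|w|=n}|\bra{r}\rho_w\ket{s}|
\leq\sum_{|w|=n}\sqrt{\Pr(w,r)\Pr(w,s)}\longrightarrow0
\qquad\text{as } n\to\infty~.
\end{align*}
So $\rho_\pi$ is diagonal, and unifilarity keeps every $\rho_w$ diagonal. The
joint states of memory and tape are those of the classical generator
$\mathfrak{G}$, which is efficient by Thm.~\ref{the:class}. $\square$

\end{document}
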